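\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{Minimax Survey Design for Private Mean Estimation:\\ Sampling Error as Exact Privacy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines the asymptotic minimax risk, with its exact constant, for estimating the mean of a stratified population from a secret sample under central differential privacy (DP). The optimum is taken over all sampling designs, including adaptive ones, and all mechanisms and estimators. The main tool is a survey whose output has \emph{exactly} the law of the population mean plus data-independent noise, for every bounded population, at asymptotically the Neyman sample size for that accuracy. Sampling error therefore serves as privacy noise, and the two errors need not add. Under Gaussian DP, the minimax risk is the maximum of the Neyman variance and the variance of a private census. Under pure DP, it exceeds this maximum by a relative amount $e^{-(1+o(1))\rho}$ when the sampling fraction vanishes, where $\rho$ is the ratio of the larger variance to the smaller. The optimum is attained by Neyman allocation with a secret random total size. At high privacy, every design of fixed size is strictly worse.
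\end{abstract}

\section{Introduction}

A survey estimate published under differential privacy \citep{dwork} carries two errors, one from sampling and one from the noise that protects the respondents. Each is well understood in isolation. The allocation of \citet{neyman} minimizes the first. For a census, the geometric mechanism and its Laplace limit minimize the second \citep{ghosh,kouf}.

\citet{chen} initiated the study of survey designs that account for both. They let respondents add noise of a given form, calibrate it through privacy amplification by subsampling, and optimize the stratum sample sizes for known stratum variances. They name the fully central model, adaptive sampling, other mechanisms and Gaussian DP as open directions. Behind these lies one question: \emph{how accurate can a private survey of $n$ people be when the design, the mechanism and the estimator are all free?}

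Write $A/n$ for the Neyman variance and $B/n$ for the noise variance of a private census. Amplification attains $(A+B)/n$ in the central model, while the evident lower bound is $\max(A,B)/n$. Closing the gap requires counting the sampling error as privacy noise. Two obstacles stand in the way. The law of the sampling error depends on the confidential data, and for some populations there is no sampling error at all. Moreover, a normal approximation cannot establish pure DP, which constrains events of arbitrarily small probability.

This paper removes both obstacles. We construct a survey that adds only the noise missing from its own sampling error and, with small probability, interviews more people to cancel the remaining discrepancy. Its output is distributed exactly as that of a noisy census. A matching lower bound then answers the question above. Table~\ref{tab:intro} shows the effect under pure DP. Since $B/A$ is proportional to $n$ for a given population size and privacy budget, the excess risk over a census falls exponentially in the sample size, where amplification gives $1/n$.

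\begin{table}[h]
\centering
\begin{tabular}{llllll}
\toprule
$B/A$ & 1 & 2 & 3 & 5 & 10\\
\midrule
Neyman allocation with amplification & 2 & 1.5 & 1.333 & 1.2 & 1.1\\
Minimax risk, upper bound & 1.582 & 1.157 & 1.053 & 1.007 & 1.00005\\
Minimax risk, lower bound & 1.135 & 1.049 & 1.018 & 1.002 & 1.00001\\
\bottomrule
\end{tabular}
\caption{Limiting risk relative to a private census (Theorem~\ref{thm:value})}
\label{tab:intro}
\end{table}

\textbf{Contributions:}
\begin{itemize}
\item We turn any Poisson design in which no single unit is influential into a survey with an exact, data-independent error law, in any fixed dimension (Theorem~\ref{thm:exact}). The design may depend on the confidential data at no privacy cost.
\item For stratified populations, we do this at the Neyman sample size without knowing the stratum variances (Theorem~\ref{thm:neyman}).
\item We identify the minimax risk over all adaptive surveys, under both pure and Gaussian DP, as the value of a variational problem over normal mixtures (Theorem~\ref{thm:minimax}).
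\item We solve this problem for Gaussian DP. For pure DP, we find the exact exponent of the excess over $\max(A,B)$ on both sides and show that a random sample size is necessary at high privacy (Theorem~\ref{thm:value}).
\end{itemize}

\textbf{Organization:} Section~\ref{sec:back} recalls the privacy definitions, and Section~\ref{sec:setup} states the design problem. Section~\ref{sec:results} presents the algorithm and the theorems. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:disc} discusses limitations. Complete proofs are in Appendix~\ref{app}.

\textbf{Related Work:} Amplification by subsampling goes back to \citet{kasi}; see \citet{balle} for tight bounds. The additive decomposition of the variance used by \citet{chen} also appears in \citet{hu} for survey means and in \citet{raisa} for gradients. Closest in aim, \citet{bonnery} compute the privacy parameters of the Horvitz--Thompson estimator with and without added noise, but do not optimize over mechanisms or designs. Sampling alone can give guarantees that are approximate or that restrict the population \citep{cm,bonnery}. \citet{bun} show that data-dependent designs can degrade the privacy of a generic mechanism. For minimax survey sampling without privacy, see \citet{bickel} and \citet{aronow}. We know of no earlier result that gives the minimax constant for private surveys when both errors matter.

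Several of our ingredients have precedents. Supplementing minibatch noise to reach a prescribed law is used in MCMC by \citet{seita}, and for privacy by \citet{heikkila}; there the law is reached only up to a normal approximation. Exact simulation through reverse-time supermartingales comes from the Bernoulli factory literature \citep{nacu,latus}. Our contribution to that method is a density-valued supermartingale that loses nothing to first order in sample size. Nested Poisson samples are due to \citet{brewer}, and the representation of Laplace noise as a normal scale mixture is in \citet{andrews}. The lower bound follows the Bayesian route to sequential minimaxity of \citet{wolfowitz}. The first identity in the proof of Lemma~\ref{lem:stable} is a form of the duality argument of \citet{kouf}.

\section{Background}\label{sec:back}

We treat two privacy definitions together. Let $\Phi$ be the standard normal distribution function. For $s\ge0$ and $\alpha\in[0,1]$, put
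\[
\Psi_s(\alpha)=\min(1,e^s\alpha)\quad\text{(pure case)},\qquad
\Psi_s(\alpha)=\Phi(\Phi^{-1}(\alpha)+s)\quad\text{(Gaussian case)}.
\]
A \emph{test} is a measurable function with values in $[0,1]$.

\begin{definition}[Differential Privacy: \citealp{dwork,dong}]
A mechanism $x\mapsto Y_x$ is \emph{$\ep$-private} if $\E\varphi(Y_{x'})\le\Psi_\ep(\E\varphi(Y_x))$ for every test $\varphi$ and all $x,x'$ that differ in one coordinate.
\end{definition}

The pure case is $\ep$-DP, and the Gaussian case is Gaussian DP with parameter $\ep$. In both, $\Psi_s(\alpha)$ is continuous, nondecreasing in each argument and concave in $\alpha$, and $\Psi_s\circ\Psi_t=\Psi_{s+t}$. Hence datasets that differ in $j$ coordinates satisfy the definition with $j\ep$ in place of $\ep$ (group privacy).

\begin{definition}[$L$-Noise]
A real random variable $X$ is an \emph{$L$-noise} if $\E\varphi(X+y)\le\Psi_{L|y|}(\E\varphi(X))$ for every test $\varphi$ and every $y\in\R$.
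\end{definition}

Adding an $L$-noise to a statistic of sensitivity $\Delta$ is $L\Delta$-private. If $X$ is an $L$-noise, so is its sum with any independent variable, and $aX$ is an $(L/a)$-noise for $a>0$. In the pure case, $X$ is an $L$-noise if and only if it has a positive density with an $L$-Lipschitz logarithm. (For necessity, convolve with a vanishing Gaussian and apply Arzel\`a--Ascoli.)

Throughout, $Z$ is standard normal, $\Lambda$ has independent coordinates with density $e^{-|y|}/2$, and $\mathsf E$ is exponential with mean one. They are independent of each other and of everything else.

\section{Problem Setup}\label{sec:setup}

A population $x\in[0,1]^N$ is divided into $k$ public strata of sizes $N_1,\dots,N_k$. Let $\theta(x)$ be its mean and $s_h^2(x)$ the variance in stratum $h$, with divisor $N_h$. A \emph{survey} is a randomized algorithm that observes units one at a time, choosing each from what it has seen so far, and then stops and publishes a number $Y$. Let $M$ be the number of distinct units observed. Only $Y$ is published; the sample and its size stay secret. The survey is $\ep$-private if $x\mapsto Y$ is $\ep$-private on all of $[0,1]^N$.

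The non-private benchmark is the \emph{Neyman sample size} for variance $v$,
\begin{equation}\label{eq:nx}
n_x(v)=\inf\Big\{\sum_h n_h:\ 0<n_h\le N_h,\ \sum_h\frac{N_h^2}{N^2}s_h^2(x)\Big(\frac1{n_h}-\frac1{N_h}\Big)\le v\Big\},
\end{equation}
where the $n_h$ are real. Proportional allocation shows that $n_x(v)\le1/v$.

Fix $\sigma_1,\dots,\sigma_k\in(0,1/2]$ and let $\cX=\{x:s_h(x)\le\sigma_h\text{ for all }h\}$. The design problem is to find
\[
R_n=\inf\ \sup_{x\in\cX}\E_x(Y-\theta(x))^2,
\]
where the infimum is over all $\ep$-private surveys with $\sup_{x\in\cX}\E_xM\le n$. We keep $k$ and the $\sigma_h$ fixed and let $n\to\infty$ with
\begin{equation}\label{eq:regime}
N_h/N\to\omega_h>0,\qquad n/N\to q\in[0,1),\qquad \ep N/\sqrt n\to L\in(0,\infty).
\end{equation}
The last condition says that the two errors are of the same order. Define
\[
g(t)=\sum_h\omega_h^2\sigma_h^2\Big(\frac1{t_h}-\frac q{\omega_h}\Big),\qquad
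c(v)=\inf\Big\{\sum_ht_h:\ 0<t_h\le\omega_h/q,\ g(t)\le v\Big\}.
\]
Thus $nc(v)$ is the limiting Neyman size for variance $v/n$. The function $c$ is convex and continuous, and it decreases strictly from $c(0)=1/q\in(1,\infty]$ to $0$. The two benchmark variances, scaled by $n$, are
\[
A=c^{-1}(1),\qquad B=2/L^2\ \text{(pure case)},\qquad B=1/L^2\ \text{(Gaussian case)}.
\]
When $q=0$, we have $A=(\sum_h\omega_h\sigma_h)^2$ and $c(v)=A/v$.

\begin{example}[Calibration by Amplification]\label{ex:amp}
Use the Neyman allocation and add Laplace noise of scale $b$ to the stratified mean. The nominal budget in stratum $h$ is $\ep_h=N_h/(Nn_hb)$, which subsampling amplifies to $\log(1+(n_h/N_h)(e^{\ep_h}-1))$. Under \eqref{eq:regime} this leads to $b\sim1/(\ep N)$, and $n$ times the risk tends to $A+B$.
\end{example}

\section{Theoretical Results and Algorithm}\label{sec:results}

Section~\ref{sec:alg} constructs a survey with an exact error law, and Section~\ref{sec:ney} applies it to stratified populations. Section~\ref{sec:mm} solves the design problem.

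\subsection{Algorithm for Exact Release}\label{sec:alg}

Suppose that observing unit $i$ reveals $r_i\in\R^d$, and that we want to release $\sum_ir_i+Z+\eta\Lambda$ for a small $\eta\in(0,1]$. Other covariances reduce to this one by a linear map. In applications, $r_i$ is a rescaled residual from a prediction of $x_i$.

Given inclusion probabilities $\pi_i\in(0,1]$, draw independent $U_i\sim\mathrm{Uniform}(0,1)$ and put, for $\tau\ge0$,
\[
a_i=1/\pi_i-1,\qquad w_i=w_i(\tau)=1+a_i\tau,\qquad S_\tau=\{i:U_i\le1/w_i(\tau)\}.
\]
Then $S_1$ is the planned Poisson sample, and $S_\tau$ grows to a census as $\tau$ decreases to $0$. For a set $S$ of units, let
\[
T=\sum_{i\in S}w_ir_i,\qquad Q=\sum_{i\in S}w_i(w_i-1)r_ir_i^\top,\qquad H=\sum_{i\in S}w_i^2(w_i-1)|r_i|^3.
\]
These are the Horvitz--Thompson estimator, its unbiased covariance estimator, and a third-moment analogue.

Let $f_\Omega$ be the density of $\Omega^{1/2}Z+\eta\Lambda$. We would like to add noise with density $f_{I-Q}$ to $T$, but need a substitute when $Q$ is large. Put $\beta=\eta/6$ and fix an integer $j$ with $d\,(\frac{1-2\beta}{1-\beta})^j\le\frac13$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $Q\succeq0$, define
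\begin{gather*}
\nu(Q)=3(1-\beta)^{-j}\tr(Q^j),\qquad \Omega(Q)=I-\big(1-\chi(\nu(Q)-2)\big)Q,\\
\psi(Q)=\kappa\,\chi(\nu(Q)-1)\tr Q,\qquad G(z,Q)=e^{-\psi(Q)}f_{\Omega(Q)}(z).
\end{gather*}
We always have $\Omega(Q)\succeq\beta I$. If $Q\preceq(1-2\beta)I$, then $\psi(Q)=0$ and $G(\cdot,Q)=f_{I-Q}$. Finally, define a sub-probability density and its missing mass by
\[
K(y;\tau,S)=e^{-\gamma H}G(y-T,Q),\qquad u(\tau,S)=1-e^{-\gamma H-\psi(Q)}.
\]
The constants $\kappa,\gamma>0$ depend only on $(d,\eta)$ and are fixed in Lemmas~\ref{lem:G} and~\ref{lem:super}.

As $\tau$ increases, $S_\tau$ is a Markov chain that deletes unit $i$ at rate $a_i/w_i$. Its space-time generator is
\[
\cL F(\tau,S)=\partial_\tau F(\tau,S)+\sum_{i\in S}\frac{a_i}{w_i}\big[F(\tau,S\setminus\{i\})-F(\tau,S)\big].
\]
Lemma~\ref{lem:super} shows that $\cL K\le0$. We set $\lambda=\cL u/u\ge0$, with $0/0=0$. At $(\tau,S)$, all of these quantities involve only the units in $S$.

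\begin{algorithm}[h]
\caption{Exact Release}\label{alg}
\begin{algorithmic}[1]
\Require inclusion probabilities $\pi_1,\dots,\pi_N$ and $\eta\in(0,1]$
\State Draw $U_1,\dots,U_N$ and observe the units in $S_1$.
\State With probability $1-u(1,S_1)$, draw $Y$ with density proportional to $K(\cdot;1,S_1)$ and stop.
\State Otherwise draw $\mathsf E$. Decrease $\tau$ from $1$, observing units as they enter $S_\tau$, until $\int_\tau^1\lambda(t,S_t)\,dt=\mathsf E$.
\State Draw $Y$ with density proportional to $-\cL K(\cdot;\tau,S_\tau)$.
\Ensure $Y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact Release]\label{thm:exact}
For every $d\ge1$ and $\eta\in(0,1]$, there is $C=C(d,\eta)\ge1$ with the following property. Suppose $|r_i|\le b$ for all $i$ and $D:=b/\min_i\pi_i\le1/C$. Then Algorithm~\ref{alg} stops almost surely, and $Y$ has exactly the law of $\sum_ir_i+Z+\eta\Lambda$. Moreover, for every $i$,
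\[
\Pr(i\text{ is observed})\le(1+CD)\max\{1,(1+\eta)\|\Gamma\|\}\,\pi_i,
\]
where $\Gamma=\sum_ia_ir_ir_i^\top$ is the covariance of the planned Horvitz--Thompson estimator and $\|\cdot\|$ is the operator norm.
\end{theorem}

\begin{proof}[Proof Sketch]
In $\cL K$, the first-order terms cancel because $T$ is unbiased. The heat equation controls the second-order terms, and $e^{-\gamma H}$ absorbs the rest. Thus $K(y;\tau,S_\tau)$ is a supermartingale that starts from the target density. Steps 3 and 4 return exactly the density that it loses.
\end{proof}

\begin{remark}
The law of $Y$ does not involve $\pi$. Subject to $D\le1/C$, the inclusion probabilities and the predictions may therefore be computed from the confidential data in any way before the $U_i$ are drawn. The units may also be clusters. Under any privacy definition that depends only on the output law, the survey has exactly the guarantee of the corresponding census mechanism.
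\end{remark}

\subsection{Exact Release at the Neyman Sample Size}\label{sec:ney}

\begin{theorem}[Unknown Variances]\label{thm:neyman}
For every $k$ and $\eta\in(0,1]$, there is $v_0>0$ such that the following holds for all $v\in(0,v_0]$ and all $N_1,\dots,N_k$. There is a survey such that, for \emph{every} $x\in[0,1]^N$,
\[
Y\overset{d}{=}\theta(x)+(1+\eta)\sqrt v\,(Z+\eta\Lambda)\qquad\text{and}\qquad\E_xM\le n_x(v)+\eta/v.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Estimate the stratum means and variances from a pilot, and run Algorithm~\ref{alg} on the residuals with the estimated Neyman rates. A misleading pilot raises the cost but leaves the output law unchanged.
\end{proof}

\begin{remark}
The error cannot be made exactly Gaussian at this cost. Suppose $Y\sim\mathcal N(\theta(x),v)$ for all $x$, with $N\ge1/v$. If $x$ consists of independent fair bits, a sub-Gaussian bound gives $\Pr(Y\le0)\le e^{-1/(10v)}$. A run on the zero population is reproduced on $x$ with probability $2^{-M}$, so Jensen's inequality gives $\Pr(Y\le0)\ge\E_0[2^{-M}1\{Y\le0\}]\ge2^{-1-2\E_0M}$. Hence $\E_0M\ge1/(14v)-1/2$, although $n_0(v)=0$.
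\end{remark}

\subsection{The Minimax Design}\label{sec:mm}

\begin{theorem}[Minimax Risk]\label{thm:minimax}
Under \eqref{eq:regime}, in both the pure and the Gaussian case,
\begin{equation}\label{eq:var}
\lim_{n\to\infty}nR_n=R^*:=\inf\Big\{\E(V+W^2):\ \E\,c(V)\le1,\ \sqrt V\,Z+W\text{ is an $L$-noise}\Big\},
\end{equation}
where $(V,W)$ ranges over random pairs in $[0,\infty)\times\R$. For surveys that always satisfy $M\le n$, the lower limit of $n$ times the risk is at least the same infimum restricted to $V\ge A$ almost surely.
\end{theorem}

\begin{proof}[Proof Sketch]
For the upper bound, draw $(V,W)$ secretly, apply Theorem~\ref{thm:neyman} with $v\approx V/n$, and add $W/\sqrt n$. For the lower bound, use a diffuse beta-binomial prior. Under any design the posterior of $\theta$ is asymptotically normal, so the limiting error is a normal mixture. Privacy and the near shift-invariance of the prior force it to be an $L$-noise.
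\end{proof}

\begin{theorem}[Value of the Minimax Risk]\label{thm:value}
In the Gaussian case, $R^*=\max(A,B)$. In the pure case, $R^*\ge\max(A,B)$, and the following hold.
\begin{enumerate}
\item[(i)] If $q=0$ and $\rho=B/A$, then $e^{-\rho-1}\le R^*/B-1\le1/(e^\rho-1)$.
\item[(ii)] If $q=0$ and $\rho=A/B\ge2$, then $c_0\rho^{-4}e^{-\rho}\le R^*/A-1\le9\sqrt\rho\,e^{-\rho}$, for a universal $c_0>0$.
\item[(iii)] If $q=0$ and $\rho=B/A\ge e$, then the infimum restricted to $V\ge A$ is at least $B\big(1+\frac1{7\rho\log\rho}\big)$.
\item[(iv)] If $\E\,c(B\mathsf E)\le1$, then $R^*=B$. When $q>0$, this condition holds for all sufficiently large $B$.
\end{enumerate}
\end{theorem}

For $q=0$, parts (i) and (ii) combine into one formula:
\[
R^*=\max(A,B)\big(1+e^{-(1+o(1))\rho}\big)\qquad\text{as }\rho=\max(A/B,B/A)\to\infty.
\]
The upper bound in (i) comes from the explicit choice $W=0$ and $V=B\big(\mathsf E+1/(e^\rho-1)\big)$. The randomness of the sample size converts normal sampling error into Laplace noise. By (i) and (iii), no survey of fixed size is minimax when $B/A$ is large, however it adapts its allocation.

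\begin{remark}
In the model of \citet{chen}, privacy can change the allocation among strata. In the central model, the allocation given $V$ remains Neyman's, and privacy changes the law of the total size. The bounds $\sigma_h$ enter only through the choice of the noise law. If they are wrong, the cost changes, while the privacy guarantee and the error law do not.
\end{remark}

\section{Numerical Illustration}\label{sec:num}

The numbers here evaluate the limits proved above for pure DP; they do not come from simulations. When $q=0$, the ratio $B/A$ is the sample size in units of $A\ep^2N^2/2$. Table~\ref{tab:size} gives the size needed to come within a factor $1+\xi$ of the census risk. Amplification needs $1/\xi$ units. By Theorem~\ref{thm:value}(i), the optimum lies between $\log(1/\xi)-1$ and $\log(1+1/\xi)$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
$\xi$ & 0.1 & 0.01 & 0.001\\
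\midrule
Neyman allocation with amplification & 10 & 100 & 1000\\
Sufficient for the minimax design & 2.40 & 4.62 & 6.91\\
Necessary for every survey & 1.30 & 3.60 & 5.90\\
\bottomrule
\end{tabular}
\caption{Expected sample size in units of $A\ep^2N^2/2$}
\label{tab:size}
\end{table}

For one stratum and $q>0$, we have $c(v)=\sigma^2/(v+q\sigma^2)$. Put $a=q\sigma^2/B=\lim\sigma^2\ep^2N/2$. By \eqref{eq:exp} below, part (iv) applies whenever $q\ge a\log(1+1/a)$, and this threshold is always below one. For $a=0.01$, a $4.62\%$ sample has the same limiting risk as the private census. The risk of Example~\ref{ex:amp} at that size is about $21\%$ higher.

\section{Discussion}\label{sec:disc}

With a trusted curator and a secret sample, the additive decomposition of sampling and privacy error can be avoided. A survey can reproduce the output law of a noisy census at essentially the non-private sample size, and the design problem then reduces to the choice of a normal mixture.

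The results have limitations. Unlike the mechanisms of \citet{chen}, ours give no local guarantee against the curator. The budget holds in expectation, and the realized sample size must stay secret. Theorems~\ref{thm:exact} and~\ref{thm:neyman} hold at finite sample sizes, but we have not optimized their constants. The minimax result is asymptotic and concerns $\ep\asymp\sqrt n/N$; for much larger $\ep$, central privacy noise is already negligible. For pure DP, we have not solved \eqref{eq:var} in closed form outside case (iv).

Natural next steps are a minimax theory for many questions at once, for which Theorem~\ref{thm:exact} supplies mechanisms, and exact release in the presence of nonresponse.

\appendix
\section{Proofs and Technical Details}\label{app}

\subsection{Exact Release}

In this subsection, constants depend only on $(d,\eta)$. We write $\nabla$ for derivatives in $z$, and $\partial_QF[E]$ for the derivative of $F$ with respect to $Q$ in the direction $E$.

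\begin{lemma}\label{lem:G}
There are $\kappa$ and $C_1$ such that, for all $z,\zeta\in\R^d$ and $Q\succeq0$:
\begin{enumerate}
\item[(a)] $\partial_Q\psi[\zeta\zeta^\top]\ge0$;
\item[(b)] $\partial_QG[\zeta\zeta^\top]+\frac12\zeta^\top\nabla^2G\,\zeta\le0$;
\item[(c)] every partial derivative of $G$ in $(z,Q)$ of order at most three is bounded in absolute value by $C_1G$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for each multi-index $\alpha$,
\begin{equation}\label{eq:rel}
|\nabla^\alpha f_\Omega|\le C_\alpha f_\Omega\qquad\text{for all }\Omega\succeq\beta I.
\end{equation}
The density $p$ of $\eta\Lambda$ satisfies $e^{-\|y\|_1/\eta}\le p(z-y)/p(z)\le e^{\|y\|_1/\eta}$. If $\phi_\beta$ is the $\mathcal N(0,\beta I)$ density, then
\[
|\nabla^\alpha f_{\beta I}(z)|\le p(z)\int|\nabla^\alpha\phi_\beta(y)|e^{\|y\|_1/\eta}dy,\qquad
f_{\beta I}(z)\ge p(z)\int\phi_\beta(y)e^{-\|y\|_1/\eta}dy.
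\]
This proves \eqref{eq:rel} for $\Omega=\beta I$. Convolving both sides with $\mathcal N(0,\Omega-\beta I)$ proves it in general. We also use the heat equation $\partial_\Omega f_\Omega[E]=\frac12\tr(E\nabla^2f_\Omega)$.

Since $\partial_Q\nu[\zeta\zeta^\top]$ is a positive multiple of $\zeta^\top Q^{j-1}\zeta\ge0$, the product rule gives (a). The set $\{Q\succeq0:\nu(Q)\le3\}$ is compact, and outside it $\Omega=I$ and $\psi=\kappa\tr Q$. Hence $\Omega$ and $\psi$ have bounded derivatives of orders one to three. For any fixed $\kappa$, part (c) now follows from the chain rule, the heat equation and \eqref{eq:rel}.

The left side of (b) equals
\[
e^{-\psi}\Big\{-\partial_Q\psi[\zeta\zeta^\top]\,f_\Omega+\tfrac12\tr\Big(\big(\zeta\zeta^\top+\partial_Q\Omega[\zeta\zeta^\top]\big)\nabla^2f_\Omega\Big)\Big\}.
\]
Where $\nu\le2$, we have $\partial_Q\Omega[\zeta\zeta^\top]=-\zeta\zeta^\top$, so (b) follows from (a). Where $\nu\ge2$, we have $\partial_Q\psi[\zeta\zeta^\top]=\kappa|\zeta|^2$. By \eqref{eq:rel}, the trace term is at most $C'|\zeta|^2f_\Omega$, with $C'$ independent of $\kappa$. Take $\kappa=C'$.
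\end{proof}

\begin{lemma}\label{lem:super}
There are $\gamma$ and $C$ such that $D\le1/C$ implies $\cL K(y;\tau,S)\le0$ for all $y$, all $\tau\in[0,1]$ and all $S$.
\end{lemma}

\begin{proof}
For $i\in S$, put $\zeta=w_ir_i$ and $\ell=1-1/w_i\in[0,1)$, so that $|\zeta|\le D$. The contribution of unit $i$ to $(T,Q,H)$ is $(\zeta,\ \ell\zeta\zeta^\top,\ \ell|\zeta|^3)$. Its derivative in $\tau$ is
\[
\frac{a_i}{w_i}\big(\zeta,\ (1+\ell)\zeta\zeta^\top,\ (1+2\ell)|\zeta|^3\big).
\]
Evaluate $G$ and its derivatives at $(z,Q)$ with $z=y-T$, and let $\widetilde G=G(z+\zeta,Q-\ell\zeta\zeta^\top)$. Then $\cL K=e^{-\gamma H}\sum_{i\in S}(a_i/w_i)J_i$, where
\[
J_i=e^{\gamma\ell|\zeta|^3}\widetilde G-G-\zeta^\top\nabla G+(1+\ell)\,\partial_QG[\zeta\zeta^\top]-\gamma(1+2\ell)|\zeta|^3G.
\]
The matrix $Q-\ell\zeta\zeta^\top$ is the value of $Q$ for $S\setminus\{i\}$, so the segment joining the two arguments of $G$ stays in its domain. By Lemma~\ref{lem:G}(c), $\log G$ is Lipschitz there. For $D\le1$, Taylor's theorem therefore gives
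\[
\widetilde G\le G+\zeta^\top\nabla G+\tfrac12\zeta^\top\nabla^2G\,\zeta-\ell\,\partial_QG[\zeta\zeta^\top]+C_2|\zeta|^3G.
\]
Set $\gamma=C_2$. Take $C\ge1$ so large that $D\le1/C$ implies $\widetilde G\le\frac32G$ and $\gamma D^3\le\frac12$. Since $e^s-1\le\frac43s$ on $[0,\frac12]$, we have $(e^{\gamma\ell|\zeta|^3}-1)\widetilde G\le2\gamma\ell|\zeta|^3G$. Combining these bounds,
\[
J_i\le\partial_QG[\zeta\zeta^\top]+\tfrac12\zeta^\top\nabla^2G\,\zeta+\big(C_2+2\gamma\ell-\gamma(1+2\ell)\big)|\zeta|^3G.
\]
The last coefficient is zero, so $J_i\le0$ by Lemma~\ref{lem:G}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{The algorithm is well defined.} We have $\int K\,dy=1-u$, and Lemma~\ref{lem:G}(c) permits differentiation under the integral. Hence $\cL u=\int(-\cL K)\,dy\ge0$, and $\cL K$ vanishes for all $y$ wherever $\cL u=0$. If $a_ir_i=0$ for all $i\in S$, then $u(\cdot,S)$ and $\cL u(\cdot,S)$ vanish identically. Otherwise $H>0$, and so $u>0$, for all $\tau>0$. Thus $\cL u=\lambda u$ for $\tau>0$, and $\lambda$ is bounded on compact subsets of $(0,1]$.

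\emph{The output law.} Let $\tau^*$ be the value of $\tau$ at which the algorithm stops, with $\tau^*=0$ if it never does. Fix $\tau\in(0,1]$. Given all the $U_i$, the event $\tau^*<\tau$ has probability $u(1,S_1)\exp(-\int_\tau^1\lambda(s,S_s)\,ds)$. Because $\cL u=\lambda u$, the process
\[
u(t,S_t)\exp\Big(-\int_\tau^t\lambda(s,S_s)\,ds\Big),\qquad t\in[\tau,1],
\]
is a martingale. Therefore
\begin{equation}\label{eq:alive}
\Pr(\tau^*<\tau\mid S_\tau)=u(\tau,S_\tau).
\end{equation}
While running, the algorithm stops at rate $\lambda$ and then draws from $-\cL K/\cL u$. Both depend only on $(\tau,S_\tau)$. By \eqref{eq:alive} and $\lambda u=\cL u$, the output has density
\[
\E K(y;1,S_1)-\int_0^1\E\,\cL K(y;\tau,S_\tau)\,d\tau=\E K(y;0,S_0)=f_I\Big(y-\sum_ir_i\Big).
\]
The first equality is Dynkin's formula for a finite chain. The second holds because $T=\sum_ir_i$, $Q=0$ and $H=0$ at $\tau=0$. This density has mass one, so the algorithm stops almost surely.

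\emph{The cost.} Let $\tau_0=1/\max\{1,(1+\eta)\|\Gamma\|\}$ and take $\tau\le\tau_0$. On $S_\tau$, we have $\E Q=\tau\Gamma\preceq I/(1+\eta)\preceq(1-3\beta)I$. Thus $\psi(Q)=0$ unless $\|Q-\E Q\|_F>\beta$. Put $D_\tau=\max_iw_i|r_i|\le\min(1,b+\tau D)$. By independence,
\[
\E H=\sum_iw_i(w_i-1)|r_i|^3\le D_\tau\,\tau\tr\Gamma,\qquad
\E\|Q-\E Q\|_F^2=\sum_i(w_i-1)^3|r_i|^4\le D_\tau^2\,\tau\tr\Gamma.
\]
Since $u\le\gamma H+1\{\psi(Q)>0\}$ and $\tr\Gamma\le d/\tau_0$, Chebyshev's inequality gives
\begin{equation}\label{eq:Eu}
\E u(\tau,S_\tau)\le C_3(b+\tau D)\,\tau/\tau_0.
\end{equation}

The claim is trivial if $\pi_i=1$. Otherwise, the entry time $t_i=\sup\{\tau:i\in S_\tau\}$ has density $a_i/w_i(\tau)^2$, and $\Pr(t_i\ge\tau_0)=1/w_i(\tau_0)\le\pi_i/\tau_0$. Given $t_i=\tau<1$, the process on $(\tau,1]$ has the same law as it has given $i\notin S_\tau$. By \eqref{eq:alive}, the algorithm then reaches $\tau$ with probability $\E u(\tau,S_\tau\setminus\{i\})$. This is at most $\E u(\tau,S_\tau)$, because $u$ is nondecreasing in $S$ by Lemma~\ref{lem:G}(a). Using \eqref{eq:Eu} and the bound $\tau/w_i(\tau)\le\pi_i$ for $\tau\le1$,
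\[
\Pr(i\text{ is observed})\le\frac{\pi_i}{\tau_0}\Big(1+C_3\int_0^1\frac{a_i(b+\tau D)}{1+a_i\tau}\,d\tau\Big)\le\frac{\pi_i}{\tau_0}\big(1+C_3(a_ib+D)\big).
\]
Finally $a_ib\le D$, so it suffices to enlarge $C$ to be at least $2C_3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neyman}]
Let $\delta=\eta/3$. If $N\le\delta/v$, take a census and add the noise. Otherwise, for $\pi\in\Pi=[\delta/(Nv),1]^k$ and $z\in\R^k$, put
\[
F(\pi,z)=N^{-2}\sum_hN_hz_h(1/\pi_h-1).
\]
This is linear in $z$, and $|F(\pi,z)|\le\|z\|_\infty v/\delta$. With $\pi_h=n_h/N_h$, the variance in \eqref{eq:nx} is $F(\pi,s^2)$.

Draw $m$ pilot units with replacement from each stratum. Let $\hat\mu_h$ and $\hat s_h^2$ be their empirical mean and variance, and let $\mu_h$ be the true stratum mean. By Hoeffding's inequality, there is $m=m(k,\delta)$ such that, with probability at least $1-\delta^3$,
\begin{equation}\label{eq:good}
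|\hat s_h^2-s_h^2|\le\delta^2\quad\text{and}\quad(\hat\mu_h-\mu_h)^2\le\delta^2\qquad\text{for all }h.
\end{equation}
Choose $\pi\in\Pi$ to minimize $\sum_hN_h\pi_h$ subject to $F(\pi,\hat s^2)\le(1+\delta)v$. Run Algorithm~\ref{alg} with fresh randomness, giving each unit $i$ of stratum $h$ the probability $\pi_h$ and the value
\[
r_i=\frac{x_i-\hat\mu_h}{(1+\eta)N\sqrt v}.
\]
Multiply the output by $(1+\eta)\sqrt v$ and add $\sum_hN_h\hat\mu_h/N$. Here $D\le\sqrt v/\delta$, so Theorem~\ref{thm:exact} applies for small $v$. It gives the stated law conditionally on every pilot outcome.

For the cost, note that $(1+\eta)\Gamma=F\big(\pi,s^2+(\hat\mu-\mu)^2\big)/((1+\eta)v)$. On \eqref{eq:good}, this is at most $(1+3\delta)/(1+\eta)=1$. Also on \eqref{eq:good}, any allocation feasible in \eqref{eq:nx} becomes feasible for our minimization once its rates are raised to at least $\delta/(Nv)$. Hence $\sum_hN_h\pi_h\le n_x(v)+\delta/v$.

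For every pilot outcome, $(1+\eta)\Gamma\le1/\delta$. The constant rate $\min(1,1/(Nv))$ is always feasible, so $\sum_hN_h\pi_h\le1/v$. Altogether,
\[
\E M\le km+\Big(1+\frac{C\sqrt v}\delta\Big)\Big(n_x(v)+\frac\delta v+\frac{\delta^2}v\Big)\le n_x(v)+\frac{2\delta}v+km+\frac{2C}{\delta\sqrt v}.
\]
This is at most $n_x(v)+\eta/v$ when $v\le v_0(k,\eta)$.
\end{proof}

\subsection{The Minimax Risk}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, upper bound]
The value $R^*$ is finite: take $V=A$, with $W=\Lambda/L$ in the pure case and $W\sim\mathcal N(0,L^{-2})$ in the Gaussian case. Fix any feasible $(V,W)$ with finite objective, and fix $\alpha\in(0,1)$. As $c$ is strictly decreasing, $\E c(V+\alpha)<1$. Choose $J\ge1$ so that $\widetilde V=\min(V+\alpha,J)$ has $\E c(\widetilde V)<1$. Then choose $\eta\le\alpha$ with $\E c(\widetilde V)+\eta/\alpha<1$ and $2\eta\sqrt J\le\alpha$.

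Draw $(V,W)$ secretly and run the survey of Theorem~\ref{thm:neyman} with $v=\widetilde V/n$, which is allowed for large $n$. Its error, multiplied by $\sqrt n$, is distributed as $(1+\eta)\widetilde V^{1/2}(Z+\eta\Lambda)$. Add independent noise to raise the normal variance to $(1+\alpha)^2(V+\alpha)$ and the Laplace scale to $\alpha$. The latter is possible from any scale $b\le\alpha$: by characteristic functions, it suffices to add a fresh copy of $\alpha\Lambda$ with probability $1-b^2/\alpha^2$. Finally add $(1+\alpha)W$. For every $x\in[0,1]^N$, the result satisfies
\[
\sqrt n\,(Y-\theta(x))\overset d=(1+\alpha)(\sqrt VZ+W)+(1+\alpha)\sqrt\alpha\,Z'+\alpha\Lambda,
\]
where $Z'$ is an independent copy of $Z$. The right side is an $L/(1+\alpha)$-noise, and $\sqrt n\,\theta$ has sensitivity $\sqrt n/N$. By \eqref{eq:regime}, the survey is $\ep$-private for large $n$.

Let $\bar n(v)$ be \eqref{eq:nx} with $\sigma_h$ in place of $s_h(x)$, so that $n_x\le\bar n$ on $\cX$. If $t$ is feasible for $c(v')$ with $0<v'<v$, then $n_h=\min(nt_h,N_h)$ is eventually feasible for $\bar n(v/n)$. By continuity of $c$, it follows that $\limsup\bar n(v/n)/n\le c(v)$. Since $\bar n(\widetilde V/n)/n\le1/\alpha$, the reverse Fatou lemma gives
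\[
\limsup_n\ \sup_{x\in\cX}\E_xM/n\le\E c(\widetilde V)+\eta/\alpha<1.
\]
Thus $\limsup nR_n\le(1+\alpha)^2\big(\E(V+W^2)+\alpha\big)+2\alpha^2$. Let $\alpha\to0$ and take the infimum over $(V,W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, lower bound]
Consider $\ep$-private surveys that meet the budget and for which $n$ times the risk tends to $R'<\infty$ along a subsequence. We show that $R'\ge R^*$.

\emph{Step 1: the prior.} Let $p_h\in(0,1/2]$ solve $p_h(1-p_h)=\sigma_h^2$, and put $m=\sqrt n$. Independently for each stratum, draw $P_h$ from the beta law with mean $p_h-m^{-1/4}$ and parameter sum $m$. Give the units of the stratum independent $\mathrm{Bernoulli}(P_h)$ values. The stratum mean has variance $O(1/m)$, so it is at most $p_h$ with probability tending to one. Hence $\Pr(x\in\cX)\to1$.

Let $X_n=\sqrt n(Y-\theta(x))$, and let $M_h$ be the number of units observed in stratum $h$. Then
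\begin{equation}\label{eq:mom}
\E[X_n^2\,1\{x\in\cX\}]\le R'+o(1),\qquad\E[M\,1\{x\in\cX\}]\le n.
\end{equation}
In particular, $X_n$ and $M_h/n$ are tight.

\emph{Step 2: the limiting error is a normal mixture.} Let $\mathcal F$ be generated by the survey's randomness and observations. Its choices depend only on these, so the posterior has the same form as for a fixed sample. Given $\mathcal F$, the strata are independent, and $P_h$ is beta with parameter sum $m+M_h$ and mean $\hat p_h=\E[P_h\mid\mathcal F]$. Given also $P_h$, the unobserved total is $\mathrm{Binomial}(N_h-M_h,P_h)$. Since $\var\hat p_h\le\var P_h\to0$, we have $\hat p_h\to p_h$ in probability.

The contribution of stratum $h$ to $\sqrt n(\theta-\E[\theta\mid\mathcal F])$ has conditional variance
\[
\hat p_h(1-\hat p_h)\,\frac{n(N_h-M_h)(N_h+m)}{N^2(M_h+m+1)}.
\]
Along any deterministic sequence with $M_h/n\to t_h\in[0,\infty)$ and $\hat p_h\to p_h$, this tends to $\omega_h^2\sigma_h^2(1/t_h-q/\omega_h)\in[0,\infty]$. If the limit is not zero, then $N_h-M_h\to\infty$, and the standardized contribution tends to $\mathcal N(0,1)$. Indeed, the contribution is the sum of a beta fluctuation, which is asymptotically normal because $m+M_h\to\infty$, and a binomial fluctuation. Given $P_h$, the standardized binomial fluctuation has a normal limit that does not depend on the beta fluctuation.

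Put $W_n=\sqrt n(Y-\E[\theta\mid\mathcal F])$. Pass to a subsequence along which $(W_n,(M_h/n)_h,(\hat p_h)_h)$ converges in law to $(W,t,p)$, allowing $W=\pm\infty$. Set $V=g(t)$, with $V=\infty$ if some $t_h=0$. The conditional law of $X_n$ given $\mathcal F$ is a function of this triple, and by Skorokhod's theorem we may take the convergence to be almost sure.

Where $V$ and $W$ are finite, the conditional law tends to $\mathcal N(W,V)$. Elsewhere, its mass on every bounded interval tends to zero. When $V=\infty$, this is because one independent summand is asymptotically normal with diverging variance. Tightness of $X_n$ therefore forces $V$ and $W$ to be finite almost surely, and $X_n$ converges in law to $X=\sqrt VZ+W$. From \eqref{eq:mom}, Fatou's lemma and $t_h\le\omega_h/q$,
\[
\E(V+W^2)=\E X^2\le R',\qquad\E c(V)\le\E\sum_ht_h\le1.
\]
If $M\le n$ always, then $c(V)\le\sum_ht_h\le1$ almost surely, so $V\ge A$.

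\emph{Step 3: $X$ is an $L$-noise.} Fix $y\in\R$ and put $j=\lfloor yN/\sqrt n\rfloor$. Then $\sqrt n\,j/N\to y$ and $\ep|j|\to L|y|$. Let $O$ be the number of ones in stratum $1$. Its beta-binomial law is unimodal, since both beta parameters eventually exceed one. Each of its atoms is at most the supremum of the beta density divided by $N_1+1$, hence at most a constant times $\sqrt m/N$. The total variation distance between $O$ and $O+j$ is thus at most a constant times $|j|\sqrt m/N$, which tends to zero because $m/n\to0$.

Form $x'$ from $x$ by flipping $|j|$ uniformly chosen zeros in stratum $1$, or ones if $j<0$. If there are too few, which has vanishing probability, put $x'=x$. Given their number, the ones of $x'$ in stratum $1$ are uniformly placed. Hence the laws of $x'$ and $x$ are at total variation distance $o(1)$. Also $\theta(x')=\theta(x)+j/N$ with probability tending to one. It follows that $\sqrt n(Y_{x'}-\theta(x))$ converges in law to $X+y$.

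Let $\varphi$ be a continuous test. Apply group privacy for each fixed pair $(x,x')$, and average using the concavity of $\Psi$:
\[
\E\varphi\big(\sqrt n(Y_{x'}-\theta(x))\big)\le\Psi_{\ep|j|}\big(\E\varphi(X_n)\big).
\]
In the limit, $\E\varphi(X+y)\le\Psi_{L|y|}(\E\varphi(X))$. Every test is a limit of continuous tests in $L^1$ of the sum of the laws of $X$ and $X+y$, so this holds for all tests. Thus $(V,W)$ is feasible in \eqref{eq:var}, which proves both lower bounds.
\end{proof}

\subsection{The Variational Problem}

The next lemma shows that a pure $1$-noise with nearly minimal variance has nearly the Laplace characteristic function, uniformly in the frequency.

\begin{lemma}\label{lem:stable}
In the pure case, let $X$ be a $1$-noise with $\E X^2=2(1+\xi)<\infty$. Then $\xi\ge0$, and $|\E\cos(tX)-(1+t^2)^{-1}|\le\xi$ for all $t$.
\end{lemma}

\begin{proof}
Symmetrizing, we may assume that the density $f$ is even. We have $|f'|\le f$ almost everywhere, so $r=f+f'\ge0$. Let $F$ be smooth, with $F(0)=0$ and with $F,F'$ of at most quadratic growth. Then $Ff$ and $(Ff)'$ are integrable, and integration by parts gives $\int_0^\infty Fr=\int_0^\infty(F-F')f$.

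For $F_0(y)=y^2+2y$, we have $F_0-F_0'=y^2-2$. Hence $\xi=\int_0^\infty F_0r\ge0$. Next take
\[
F(y)=\frac{\cos ty-t\sin ty-1}{1+t^2},\qquad\text{for which}\qquad F-F'=\cos ty-\frac1{1+t^2}.
\]
On $[0,\infty)$ we have $|F|\le F_0/2$. Therefore $|\E\cos(tX)-(1+t^2)^{-1}|=2|\int_0^\infty Fr|\le\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $(V,W)$ be feasible with finite objective, and put $X=\sqrt VZ+W$. By Jensen's inequality, $c(\E V)\le1$, so $\E X^2\ge A$.

\emph{The Gaussian case.} Let $F$ be the distribution function of $X$. Testing with half-lines shows that $0<F<1$ and that $\Phi^{-1}\circ F$ is $L$-Lipschitz. Since $\Phi^{-1}(F(X))$ is standard normal, $1\le L^2\var X$. Thus $R^*\ge\max(A,B)$, and $V=\max(A,B)$, $W=0$ attains this bound.

\emph{The pure case and part (iv).} Lemma~\ref{lem:stable}, applied to $LX$, gives $\E X^2\ge B$. The variable $\sqrt{B\mathsf E}\,Z$ has characteristic function $(1+t^2/L^2)^{-1}$, so it is Laplace with scale $1/L$. Taking $V=B\mathsf E$ and $W=0$ proves (iv). From now on $q=0$. The budget constraint is then $\E(1/V)\le1/A$, and the problem is invariant under a common rescaling of $A$ and $B$.

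\emph{Part (i).} The variable $\mathsf E$ stochastically dominates $\mathrm{Uniform}(0,1)$. Hence, for $a>0$,
\begin{equation}\label{eq:exp}
\E\frac1{a+\mathsf E}\le\log(1+1/a).
\end{equation}
Take $a=1/(e^\rho-1)$, $V=B(a+\mathsf E)$ and $W=0$. Then $\E(1/V)\le\rho/B=1/A$. Moreover, $X$ is the sum of a Laplace variable of scale $1/L$ and an independent normal, so it is an $L$-noise. This gives $R^*\le B(1+a)$.

For the lower bound, rescale so that $L=1$, $B=2$ and $A=2/\rho$. For a feasible pair, write $\E X^2=2(1+\xi)$. Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:cf}
\E e^{-Vt^2/2}\ge\E\cos(tX)\ge(1+t^2)^{-1}-\xi.
\end{equation}
Since $1/V=\int_0^\infty te^{-Vt^2/2}dt$, for every $s>0$ we have
\[
\rho\ge2\E(1/V)\ge\int_0^s2t\big((1+t^2)^{-1}-\xi\big)\,dt=\log(1+s^2)-\xi s^2.
\]
This forces $\xi>0$, and the choice $s^2=1/\xi$ gives $\xi\ge e^{-\rho-1}$.

\emph{Part (iii).} With the same scaling, $V\ge A$ and \eqref{eq:cf} give $\xi\ge(1+t^2)^{-1}-e^{-t^2/\rho}$. Take $t^2=3\rho\log\rho$. For $\rho\ge e$,
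\[
\xi\ge\frac1{1+3\rho\log\rho}-\frac1{\rho^3}\ge\Big(\frac1{3+e^{-1}}-e^{-2}\Big)\frac1{\rho\log\rho}\ge\frac1{7\rho\log\rho}.
\]

\emph{Part (ii), upper bound.} Rescale so that $A=1$ and $L=\sqrt{2\rho}\ge2$. Take $V=1$. Let $W=L\Lambda$ with probability $w=3e^{-\rho}/L$, and $W=0$ otherwise. Then $X$ has the even density $f=(1-w)\phi+wp$, where $\phi$ is the standard normal density and $p$ is the density of $Z+L\Lambda$. Since $|p'|\le p/L$, for $y\ge0$ we have
\[
Lf(y)-|f'(y)|\ge(1-w)(L-y)\phi(y)+w(L-1/L)\,p(y).
\]
This is nonnegative for $y\le L$. For $y=L+t$ with $t>0$, Jensen's inequality gives $p(y)\ge e^{-(y+1)/L}/(2L)$. The second term is therefore at least
\[
\tfrac38e^{-3/2}\,w\,e^{-t/L}\ge\frac{e^{-\rho-t/L}}{4L}.
\]
The absolute value of the first term is at most
\[
\frac{e^{-\rho}\,te^{-Lt}}{\sqrt{2\pi}}\le\frac{e^{-\rho-t/L}}{\sqrt{2\pi}}\,te^{-3Lt/4}\le\frac{e^{-\rho-t/L}}{5L}.
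\]
Thus $|f'|\le Lf$, and $X$ is an $L$-noise. Its second moment is $1+2L^2w\le1+9\sqrt\rho\,e^{-\rho}$.

\emph{Part (ii), lower bound.} Keep this scaling and write $\E X^2=1+\xi$ for a feasible pair. Since $\E(1/V)\le1$, we have $\xi\ge\E[(V-1)^2/V+W^2]$. Put $\delta=L^{-2}$ and $\mathcal G=\{|V-1|\le\delta,\ |W|\le\delta\}$. Markov's inequality gives $\Pr(\mathcal G^c)\le2L^4\xi$.

Let $y=(L+1/L)(1+\delta)+\delta$. On $\mathcal G$, the logarithm of the $\mathcal N(W,V)$ density has slope at most $-(L+1/L)$ on $[y,\infty)$. Hence
\[
\Pr(X>y+1/L,\ \mathcal G)\le e^{-1-\delta}\Pr(X>y,\ \mathcal G).
\]
On the other hand, $X$ is an $L$-noise, so $\Pr(X>y+1/L)\ge e^{-1}\Pr(X>y,\ \mathcal G)$. Subtracting,
\[
\Pr(\mathcal G^c)\ge e^{-1}(1-e^{-\delta})\Pr(\mathcal G)\,\Phi\Big(-\frac{y+\delta}{\sqrt{1-\delta}}\Big).
\]
Here $(y+\delta)/\sqrt{1-\delta}=L+O(1/L)$. By the Mills ratio bound, the last factor is at least a universal constant times $e^{-\rho}/L$. Whether or not $\Pr(\mathcal G)\ge1/2$, it follows that $\Pr(\mathcal G^c)\ge c_1L^{-3}e^{-\rho}$ for a universal $c_1>0$. Therefore $\xi\ge\frac12c_1L^{-7}e^{-\rho}\ge c_0\rho^{-4}e^{-\rho}$.
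\end{proof}

\end{document}
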